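# Bandits with Repetition Effects: What Can Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $K$ arms in which the mean reward of an arm is an unknown function, called its profile, of the number of times it was played in the last $N$ rounds. The model includes impairment, wear-in and wear-out, congestion and tallying bandits. Regret of order $\sqrt T$ against the best sequence of actions is attainable, but the known algorithms take exponential time unless repeating one arm is essentially optimal. We prove two complementary results on computation. First, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has regret $\mathrm{poly}(K,N)\,T^{1-\alpha}$ for any $\alpha>0$, even if the profiles are unimodal and known. Second, for every fixed $\epsilon>0$, a polynomial-time algorithm has regret $\epsilon T+\tilde O(KN/\epsilon^2)$ whenever the profiles have bounded variation, as unimodal profiles do. For arbitrary profiles, this guarantee holds for all but an $\epsilon$ fraction of window lengths.

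## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly chooses an arm and observes its reward. Classically, the reward does not depend on earlier choices. In advertising and recommendation it often does. A message may be ignored until it has been seen several times (wear-in), and ignored again once it has been seen too often (wear-out).

Agrawal and Tulabandhula (2018) modeled the first effect as *impairment*: an arm pays only if it has been played often enough in a recent window. They later added wear-out (Agrawal and Tulabandhula, 2020). Awasthi et al. (2022) studied rewards that decrease with the recent count, and Malik, Li and Singh (2022) allowed any dependence on it, under the name *tallying bandits*.

With impairment alone, a learner who knows the rewards should simply repeat the best arm. With wear-out, the best behavior is a schedule in which arms compete for time, and a fixed rotation need not be close to optimal. For example, let one arm pay $1$ at counts up to $N/4$, pay $1/2$ at higher counts up to $N/2$, and pay nothing beyond. Let a second arm pay nothing. Every schedule of period $N$ earns at most $1/4$ per round in the long run, while bursts of $N/2$ plays separated by $3N/4$ rounds earn $3/10$.

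The model has only $KN$ unknown means, and polynomial regret bounds are known. The general algorithms, however, search over exponentially many histories or schedules, which Malik, Li and Singh name as a limitation of their result. We ask whether one can compete with the best schedule in polynomial time.

### 1.1 Our Results and Techniques

For unimodal profiles, every fixed accuracy per round is attainable in polynomial time (Corollary 3.1). No polynomial rate of convergence is attainable unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4.1). To our knowledge, these are the first approximation scheme and the first computational lower bound for the model. Table 1 compares them with earlier work.

| Result | Profiles | Regret | Time |
|---|---|---|---|
| Malik et al. (2023) | repeating one arm is optimal | $\tilde O(\sqrt{KT}+KN)$ | polynomial |
| Awasthi et al. (2022) | non-increasing | $\tilde O(\sqrt{KNT}+KN^2)$ | exponential |
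| Malik, Li and Singh (2022) | arbitrary | $\tilde O(KN\sqrt T)$ | exponential |
| Corollary 3.1 | bounded variation | $\epsilon T+\tilde O(KN/\epsilon^2)$ | polynomial for fixed $\epsilon$ |
| Theorem 3.2 | arbitrary, for most $N$ | $\epsilon T+\tilde O(KN/\epsilon^2)$ | polynomial for fixed $\epsilon$ |
| Theorem 4.1 | unimodal, known | $\mathrm{poly}(K,N)\,T^{1-\alpha}$ | not polynomial unless $\mathrm{NP}=\mathrm{RP}$ |

*Table 1: Regret against the best sequence of actions.*

The algorithm rests on a rearrangement lemma. Write a schedule in rows of length $N$. Some nearly optimal schedule is described by how often each arm appears in each row of a *bounded* number of vertical strips. We cannot obtain this by rounding counts, because a single play may move an arm across a threshold. The proof only permutes plays, and uses a small fraction of them to steer counts to exact values.

The lower bound uses one arm as a clock. Every other arm earns most by holding its count at one value. We show that doing so over many cycles forces the arm to behave like a job that cannot be interrupted, which encodes bin packing.

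### 1.2 Related work

The closest works are those in Table 1. Malik, Li and Singh (2022) also prove a regret lower bound of $\tilde\Omega(\sqrt{KNT})$. Liu and Jia (2026) obtain nearly optimal regret for linear bandits with memory by solving a Bellman equation over memory states.

More is known when rewards depend on the time since the last play or switch. Kleinberg and Immorlica (2018) give an approximation scheme for recharging bandits. Basu et al. (2019) and Laforgue et al. (2022) derive hardness from periodic scheduling, and Kleinberg and Mishra (2026) give both hardness and an approximation scheme for pinwheel scheduling. Those reductions give different arms different periods. Here all arms share one window, and the state of an arm is a string of $N$ bits.

We borrow several standard devices. One is separation of scales by the pigeonhole principle, as in the two schemes just cited. Another is random delays, from packet routing and job-shop scheduling (Leighton, Maggs and Rao, 1994). The insertion of idle time in Section 3.2 resembles a step of Kleinberg and Mishra, and cutting time into bins with a forced job is customary in reductions from 3-Partition (Garey and Johnson, 1979).

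## 2 Problem Definition

There are $K\ge2$ arms and a known window length $N$. Arm $k$ has an unknown *profile* $h_k:\{1,\dots,N\}\to[0,1]$. In round $t$ the learner plays an arm $J_t$, whose *tally* is
$$C_t=\#\{s\ge1:\ t-N<s\le t,\ J_s=J_t\}.$$
The learner observes a reward $X_t\in[0,1]$ whose conditional mean, given the past and $J_t$, is $h_{J_t}(C_t)$.

For a sequence $a$ of arms, let $\mathrm{rew}(a)$ be its total mean reward when played from round $1$. The regret is
$$R_T=\max_{a:\,|a|=T}\mathrm{rew}(a)-\mathbb E\sum_{t=1}^T X_t .$$
No adaptive policy earns more in expectation than this benchmark. Polynomial time means time polynomial in $K$, $N$ and $T$.

The *variation* of $h_k$ is $\sum_c|h_k(c+1)-h_k(c)|$. Impairment with a random threshold $D_k$ gives $h_k(c)=\mu_k\mathbb P(D_k\le c)$. Adding a wear-out threshold $Z_k$ gives $h_k(c)=\mu_k\mathbb P(D_k\le c\le Z_k)$. These profiles, and all unimodal profiles, have variation at most $2$.

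For an integer $V\ge1$, a sequence is *$V$-tame* if each arm either has a profile of variation at most $V$ or is never played more than $V$ times in succession.

## 3 Profiles with Bounded Variation

Our algorithm estimates the profiles, computes one episode of $L$ windows, and repeats it.

**Notation.** A *grid* is an $L\times N$ array of arms, played row by row. A *track* is a pair $(k,r)$ of an arm and a row. Its *level* after column $x\in\{0,\dots,N\}$ is the number of entries $k$ in row $r$ up to column $x$, plus the number in row $r-1$ after column $x$. Row $0$ is empty. A play of $k$ in cell $(r,x)$ has exactly this tally, and we credit its reward to the track.

A column is a *rise* for the track if it has $k$ in row $r$ but not in row $r-1$. It is a *fall* in the opposite case, and a *repeat* if it has $k$ in both rows. Rises and falls change the level by $+1$ and $-1$. Other columns leave it unchanged.

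Fix a track and an interval of columns. Write $u$ and $d$ for the numbers of entries $k$ in rows $r$ and $r-1$ of the interval. Write $c$ and $c'=c+u-d$ for the levels at its two ends. Put
$$G(c,c')=\sum_{c<i\le c'}h_k(i),$$
and let $h^*$ be the largest value of $h_k$ at a positive level visited in the interval. The track rises to each level in $(c,c']$ at least once, so
$$\text{reward}\le G(c,c')+\min(u,d)\,h^*. \tag{1}$$
Here and below, a product with $\min(u,d)=0$ is zero.

Now cut the columns into intervals, called *strips*. The *value* of a track on a strip is
$$G(c,c')+\min(u,d)\cdot\min\{h_k(i):\ \min(c,c')\le i\le\max(c,c')\}.$$
This is a sum of $u$ profile values. Since $G(c,c'')\le G(c,c')+G(c',c'')$, on any union of consecutive strips we have
$$\text{value}\ge G(c,c')+\text{reward earned in strips where the level is constant}. \tag{2}$$
If the level equals $c^*$ at one of the cuts, we may replace $G(c,c')$ in (2) by $G(c,c^*)+G(c^*,c')$.

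A *plan* specifies the strips and the number of entries of each arm in each row of each strip. These numbers determine all levels at the cuts. They therefore determine the value of the plan, which is the sum of the values over tracks and strips. If every strip is a single column, value equals reward.

Given $M\ge L$, call a plan *admissible* if it has at most $M$ strips. When $K<L$, call every plan admissible.

**Lemma 3.1.** From any plan one can construct, without knowing the profiles, a grid whose reward is at least the value of the plan. Given the profiles, an admissible plan of largest value can be found in $K(N+1)^{O(LM)}$ arithmetic operations.

*Proof.* Fill each strip from top to bottom. In each row, put $\min(u,d)$ entries of each arm directly below entries of the same arm, and fill the other cells arbitrarily. No track then has both rises and falls in a strip. Its rises earn $G(c,c')$, and its repeats occur at levels between $c$ and $c'$. This proves the first claim.

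For the second claim, enumerate the at most $N^M$ choices of strips. Each arm must choose a vector of at most $LM$ counts, and its contribution to the value depends only on that vector. The vectors must add up to the strip widths. Process the arms one at a time, storing the best value for each of the at most $(N+1)^{LM}$ partial sums.

If $K<L$, find a grid of largest reward instead. Enumerate the total count of each arm in each row. Then scan the columns, storing the best reward for each vector of counts so far. These counts determine all levels, so $(N+1)^{O(L^2)}$ operations suffice. ∎

> **Algorithm 1: Strip-Plan**
>
> **Input:** $\epsilon\in(0,1)$ and an integer $V\ge1$.
>
> **Initialization:** Set $L=\lceil 8/\epsilon\rceil$ and $n=\lceil 32\epsilon^{-2}\ln(16KN/\epsilon)\rceil$. Take $M=M(L,V)$ from Lemma 3.2.
>
> 1. *Explore.* Play the arms in turn, each for $N$ consecutive rounds. Do this $n$ times. Let $\hat h_k(c)$ be the average of the $n$ rewards of arm $k$ at tally $c$.
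> 2. *Plan.* Find an admissible plan of largest value under $\hat h$, and construct its grid by Lemma 3.1.
> 3. *Play.* Repeat this grid until round $T$.

### 3.1 Analysis

**Theorem 3.1.** For fixed $\epsilon$ and $V$, Algorithm 1 runs in polynomial time. For all profiles and every $V$-tame sequence $a$ of length $T$,
$$\mathrm{rew}(a)-\mathbb E\sum_{t=1}^TX_t\le\epsilon T+O\!\left(\frac{KN}{\epsilon^2}\log\frac{KN}{\epsilon}\right).$$

If all profiles have variation at most $V$, every sequence is $V$-tame. This gives our main upper bound.

**Corollary 3.1.** If all profiles have variation at most $V$, then $R_T\le\epsilon T+O(KN\epsilon^{-2}\log(KN/\epsilon))$. The choice $V=2$ covers impairment, wear-in with wear-out, and congestion.

The average regret is thus $O(\epsilon)$ after $\tilde O(KN/\epsilon^2)$ rounds. Up to logarithms, a bound of $\sqrt{KNT}$ needs the same number of rounds. The main step is the following lemma.

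**Lemma 3.2 (Rearrangement).** There is $M(L,V)\le2^{\mathrm{poly}(L,V)}$ such that, for all $K$, $N$ and profiles, and every $V$-tame $L\times N$ grid $Y$, some plan with at most $M$ strips has value at least $\mathrm{rew}(Y)-N$.

*Proof.* Set
$$\eta=\frac1{25L^2V},\quad Q=\frac{2L}\eta,\quad \delta=\frac{\eta^3}{16LQ^2},\quad P=\frac{2L^3}\delta,\quad \Gamma=\frac{10LQP^2}\eta,\quad H=\frac{2L\Gamma}{\eta^2},$$
and $M=4LQP(2\Gamma)^{H+1}$. If $N\le M$, use single columns as strips. So assume $N>M$.

We will cut $Y$ into blocks of columns, permute the entries within each row of each block, and make further cuts. This preserves $u,d,c,c'$ for every track on every block. The *loss* of a track on a block is its original reward minus its new value. By (1) and (2),
$$\text{loss}\le\min(u,d). \tag{3}$$
In particular, tracks with $u=0$ or $d=0$, including those of row $1$, lose nothing. All loss bounds below remain valid when more cuts are added.

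**Step 1: Choosing the block width.** Let $\mathrm{osc}_k(y,\rho)$ be the maximum minus the minimum of $h_k$ on $[y-\rho,y+\rho]\cap[1,N]$. Put
$$\ell_0=\lfloor N/(2\Gamma)^{H+1}\rfloor\ge Q,\qquad \ell_i=(2\Gamma)^i\ell_0 .$$
Call level $y$ *bad* for arm $k$ at scale $i\in\{1,\dots,H\}$ if
$$\mathrm{osc}_k(y,2\ell_i)-\mathrm{osc}_k(y,2\ell_{i-1})>\eta .$$
These differences are nonnegative and telescope, so $y$ is bad for $k$ at no more than $1/\eta$ scales. The grid has at most $2LN$ rises and falls. Hence there is a scale $i$ at which at most $2LN/(\eta H)$ of them end at a bad level. Fix this scale, and put $\ell=\ell_i$ and $w=\ell/\Gamma=2\ell_{i-1}$. Then
$$w\ge2Q,\qquad \eta\ell/Q=10LP^2w. \tag{4}$$

Cut the columns into blocks of width $\ell$ and a remainder of width less than $\ell\le\eta N$. A block is *good* if at most $w$ of its rises and falls end at a bad level. The other blocks have total width at most $2LN\Gamma/(\eta H)=\eta N$. We leave them and the remainder unchanged, losing at most $2\eta LN$.

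From now on, fix a good block. Call a track *flat* if $\mathrm{osc}_k(c,\ell)\le2\eta$. We claim two properties, with $h^*$ referring to the original grid.

**(A)** If $u,d\ge1$, every level between $c$ and $c'$ is within $3w$ of a level at which $h_k\ge h^*-\eta$.

**(B)** If $h_k$ has variation at most $V$ and the track is not flat, then $|u-d|\le\eta\ell/L$.

The visited levels form an interval, and each of them other than $c$ is the end of a rise or fall. So at most $w+1$ of them are bad. If all are bad, each is within $w$ of the level attaining $h^*$. Otherwise each is within $w+1$ of a visited level $y$ that is not bad. The maximum of $h_k$ within distance $2\ell$ of $y$ is at least $h^*$, so its maximum within distance $w$ is at least $h^*-\eta$. This proves (A).

For (B), every visited level $y$ has $\mathrm{osc}_k(y,2\ell)>2\eta$. If $y$ is not bad, then $\mathrm{osc}_k(y,w)>\eta$. At most $V/\eta$ such levels can be pairwise more than $2w$ apart, so there are at most $(2w+1)V/\eta$ of them. Therefore $|u-d|\le w+(2w+1)V/\eta\le\eta\ell/L$.

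**Step 2: Rows dominated by one arm.** Say that arm $k$ *crowds* a row if it has at least $(1-\eta)\ell$ entries in that row of the block. Such an arm is somewhere played more than $V$ times in succession, so its profile has variation at most $V$.

Link rows $r-1$ and $r$ for arm $k$ if $r\ge 2$ and track $(k,r)$ is not flat. A maximal linked interval $I$ of rows is *locked*, with *owner* $k$, if $k$ crowds one of its rows. By (B), each row of $I$ has at most $2\eta\ell$ entries of other arms. In particular, locked intervals are disjoint.

Consider the tracks $(k,r)$ with $r-1,r\in I$. All but at most $2|I|\eta\ell$ columns contain $k$ throughout $I$. Among these columns, choose one, $x^*$, in which these tracks earn the largest total reward $f$. Their reward on the block is at most $\ell f+2|I|^2\eta\ell$.

In each row of $I$, move the other arms' entries that precede $x^*$ to the left end of the block, and those that follow $x^*$ to the right end. On the middle $(1-4\eta)\ell$ columns, each of these tracks now stays at the level it had at $x^*$. Cut at both ends of this middle part. By (2), the loss is at most $6|I|^2\eta\ell$.

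Now take any other track that uses a locked row and has $u,d\ge1$. If its arm owns that row, the track is flat. Its levels stay within $\ell$ of $c$ under any rearrangement, so it loses at most $2\eta u$. If its arm does not own that row, (3) charges its loss to its entries in that row, and each entry is charged at most twice. Altogether, tracks that use a locked row lose at most $(6L^2+6L)\eta\ell$.

**Step 3: Simplifying the light arms.** A *band* is a maximal interval of unlocked rows. It remains to treat the tracks whose two rows lie in one band. Fix a band, and note that no arm crowds any of its rows.

An arm is *heavy* if it has more than $\delta\ell$ entries in this band of the block, and *light* otherwise. There are at most $L/\delta$ heavy arms. Let $S_r$ be the number of light entries in row $r$, and call the row *thin* if $S_r<\eta\ell$. By (3), light tracks that use a thin row lose at most $2\eta\ell$ per row of the band.

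We give each light arm $k$ a *template*. On an auxiliary line, its entries in each non-thin row $r$ occupy one interval $E_r$ of consecutive positions. The intervals are placed from top to bottom. Suppose rows $r-1$ and $r$ are not thin and $u,d\ge1$. Let $c^*$ be the tally of a best-paid play of track $(k,r)$ in the original block. Start $E_r$ exactly $c^*-c$ positions before the start of $E_{r-1}$, where a negative number means after. In all other cases, place $E_r$ arbitrarily.

Since $-d\le c^*-c\le u$, the two intervals overlap or touch. In the template, the level moves monotonically from $c$ to $c^*$, stays there for
$$u-(c^*-c)^+-(c'-c^*)^+$$
repeats, and moves monotonically to $c'$. This earns at least the original reward. Indeed, the original track rises through $(c,c^*]$ no later than its best-paid play and through $(c^*,c']$ afterwards, and each of its other plays earns at most $h_k(c^*)$.

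The endpoints of the intervals cut the template into fewer than $2L$ *pieces*, numbered from left to right. In a piece, each row is either full or empty.

Divide the block into $Q$ *stages* of width $\ell/Q$. In each row, list the heavy entries arm by arm, append $S_r$ blanks, and deal the list cyclically to the stages. Each stage receives a $1/Q$ share, rounded up or down, of each heavy arm and of the blanks.

Independently for each light arm, *discard* it with probability $2\eta$. Otherwise, choose a uniform delay $\theta\in\{0,\dots,Q-2L\}$ and assign its $p$th piece to stage $\theta+p$. Consider the number of entries assigned to a given stage in a non-thin row $r$. Its mean is at most
$$\frac{(1-2\eta)S_r}{Q-2L+1}\le(1-\eta)\frac{S_r}Q.$$
Each arm contributes at most $\delta\ell$, so its variance is at most $\delta\ell S_r/Q$. By (4), $\eta S_r/Q\ge2$. Chebyshev's inequality shows that the number exceeds $S_r/Q-1$ with probability at most
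$$\frac{4\delta\ell Q}{\eta^2S_r}\le\frac1{4LQ}.$$
Thus all pieces fit into the blanks with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the discarded arms hold at most a $4\eta$ fraction of the cells of the band.

Fix an outcome with both properties. Fill the unused blanks of each row with its remaining light entries. The discarded arms lose at most $4\eta\ell$ per row of the band.

**Step 4: Forming columns.** The contents of each row of each stage are now fixed, and we next choose their order. Fix a stage. Suppose an arm has $v_r$ entries in row $r$ of the stage. For each integer $y\ge1$, make one vertical *tile* of this arm for each maximal interval of $\{r:v_r\ge y\}$ in the band. Exactly $v_r$ of its tiles contain row $r$, and exactly $\min(v_{r-1},v_r)$ contain both $r-1$ and $r$.

The *type* of a tile consists of its interval of rows, together with the name of its arm if that arm is heavy. There are at most $P$ types.

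Every row is covered by the same number of tiles. So if a tile ends above the bottom of the band, another tile starts in the next row. We can therefore stack tiles into a complete column. Form as many columns as possible with the same sequence of types, and call them a *class*. This exhausts a type and leaves all rows equally covered. Repeating the procedure fills the stage with at most $P$ classes.

In any order of these columns, no track has both rises and falls within the stage.

Put $g=4Lw$, and call a class *common* if it has at least $2Pg$ columns. A *pad* consists of $g$ columns from every common class. Set aside two pads for each common class. The remaining columns of a common class form its *core*. Lay out each core between its own two pads, and put the uncommon classes last. Cut at the ends of all stages and cores.

By (4), the number of columns of the stage outside the cores is at most
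$$2P^2g<\eta\ell/Q. \tag{5}$$

**Step 5: Steering the heavy arms.** At the end of stage $j$, the level of a heavy track is within $2j$ of $c+j(c'-c)/Q$. It is monotone within each stage. Hence it is always within $2Q\le w$ of the interval between $c$ and $c'$.

Fix a core and a tile of a heavy arm $k$ in it, occupying rows $I$. This tile type appears in every column of the core. For $r-1,r\in I$, the level of track $(k,r)$ is constant on the core. By (A), changing it by some $e_r$ with $|e_r|\le4w$ gives a level at which $h_k\ge h^*-\eta$. Put $s_r=0$ in the top row of $I$ and $s_r=s_{r-1}+e_r$ below it. Then $|s_r|\le g$.

In each row $r\in I$, every pad has at least $g$ entries $k$, from the class of this core. It also has at least $g$ other entries. To see this, recall that $k$ does not crowd row $r$, so the stage has at least $\eta\ell/Q$ other entries in that row. By (5), some common class has an entry other than $k$ in row $r$. Since $k$ is heavy, all columns of that class do.

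We can therefore exchange entries of row $r$ between the two pads of this core so that the left pad gains exactly $s_r$ entries $k$. The level of $(k,r)$ on the core changes by $s_r-s_{r-1}=e_r$, as desired.

Do this for every heavy tile of every core. The exchanges for one core change no level on another core or at a stage boundary. On their own core, exchanges in row $r$ affect only tracks that use row $r$. Any repeat of such a track in this core belongs to the tile being steered. Thus the exchanges do not interfere with each other, and they do not change the level of any light repeat in a core.

**Step 6: Adding the losses.** Step 4 gave each heavy track at least $\min(u,d)-Q$ repeats in the block. By (1), (2) and Step 5, its loss is at most $\eta u+Q$ plus the number of those repeats outside the cores.

A light track that was not discarded and uses no thin row follows its template at the stage boundaries. Its level equals $c^*$ at one of them, and is constantly $c^*$ on every core that contains one of its repeats. By the second form of (2), it loses at most the number of its template repeats placed outside the cores.

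By (5), at most $\eta\ell$ repeats per row lie outside the cores. Also $QL/\delta\le\eta\ell$. Including the losses of Step 3, a band loses at most $9\eta\ell$ per row. With Step 2, a good block loses at most $21L^2\eta\ell$. The total loss is therefore at most $23L^2\eta N\le N$.

Finally, there are at most $2(2\Gamma)^H$ blocks, each cut into at most $4LQP$ strips. With the remainder, this gives at most $M$ strips. ∎

**Proof of Theorem 3.1.** The running time follows from Lemma 3.1. Each exploration burst visits the tallies $1,\dots,N$ once. By the Azuma–Hoeffding inequality and a union bound, all estimates are within $\epsilon/8$ of the truth with probability at least $1-\epsilon/8$. The opposite event contributes at most $\epsilon T/8$ to the bound.

Suppose the estimates are accurate, and let $\Phi$ be the largest true value of an admissible plan. Every plan's value is estimated to within $\epsilon LN/8$. So the chosen grid has reward at least $\Phi-\epsilon LN/4$. Earlier rounds affect only the first row of an episode, so each complete episode of the learner has mean reward at least $\Phi-\epsilon LN/4-N$.

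Cut $a$ into episodes of $LN$ rounds. By Lemma 3.2, and allowing again for the first row, each earns at most $\Phi+2N$. The difference per episode is at most
$$3N+\epsilon LN/4\le5\epsilon LN/8.$$
Pair the learner's complete episodes with episodes of $a$. At most $nKN+LN$ rounds of $a$ are left over, which proves the bound. ∎

### 3.2 Learning without Bounded Variation

For most window lengths, no assumption on the profiles or on the comparator is needed.

**Theorem 3.2.** Fix arbitrary profiles $h_1,\dots,h_K:\mathbb N\to[0,1]$ and an integer $N_0\ge1$. Run Algorithm 1 with $V=\lceil6/\epsilon^2\rceil$. For all but at most $\epsilon N_0$ of the window lengths $N\in(N_0,2N_0]$, and for every $T$,
$$R_T\le3\epsilon T+O\!\left(\frac{KN}{\epsilon^2}\log\frac{KN}{\epsilon}\right).$$

*Proof.* We show that, for these $N$, every grid has reward at most $\Phi+2N+\epsilon LN$. The preceding proof then applies, with an extra loss of $N+\epsilon LN\le2\epsilon LN$ per episode.

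If $K<L$ or $N_0<V$, single-column plans are admissible and the claim is immediate. Assume otherwise. Let $F(N)$ be the largest reward of an $L\times N$ grid after one arm of our choice has been *silenced*, that is, given the zero profile. Since $K\ge L$, every grid has reward at most $F(N)+N$.

Inserting a column filled with the silenced arm, and increasing the window length by one, changes no other arm's tallies. So $F$ is nondecreasing.

Take an optimal grid of width $N-\lceil N/(V+1)\rceil$, and insert such columns at positions $1,V+2,2V+3,\dots$. The result has width $N$ and is $V$-tame for the modified profiles. Plan values are monotone in the profiles, so Lemma 3.2 gives
$$\Phi\ge F(N-j)-N,\qquad j=\left\lceil\frac{2N_0}{V+1}\right\rceil\le\frac{3N_0}V.$$
The nonnegative differences $F(N)-F(N-j)$, for $N\in(N_0,2N_0]$, sum to at most $jF(2N_0)\le2jLN_0$. So at most $2j/\epsilon\le\epsilon N_0$ of them exceed $\epsilon LN_0$. The claim holds for all other $N$. ∎

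## 4 Known Unimodal Profiles

We now show that the term $\epsilon T$ cannot be replaced by a polynomial rate. We reduce from the following problem. The input consists of positive integers $q$, $A$ and $a_1,\dots,a_n\le A$, written in unary, with $\sum_ka_k=qA$. The question is whether the $a_k$ can be split into $q$ groups of sum $A$. This problem contains 3-Partition and is NP-complete (Garey and Johnson, 1979). Multiplying by $10$, we may assume that $A\ge10$ and that $A$ and all $a_k$ are even.

**Notation.** The constants of this section are unrelated to those of Section 3. Put
$$e=nA^3,\quad b=(q+1)(e+A)+1,\quad B=qb,\quad N=AB+1,\quad P=N+B,\quad \sigma=\frac1{8N},$$
and let $n_k=a_kb$ and $p_k=n_k-b$. We measure rewards in units of $1/N$, so that the true profiles lie in $[0,1]$. There are $n+1$ arms.

- The *clock* pays $N-B$ at tally $1$, pays $2$ at tallies $2,\dots,B+1$, and otherwise pays nothing.
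- *Item* $k$ pays $2\sigma$ at tally $p_k$, pays $\sigma$ at tallies $p_k+1,\dots,n_k$, and otherwise pays nothing.

Each profile is unimodal. It arises from a deterministic wear-in threshold and a two-valued wear-out threshold, both specific to the arm. Finally, put
$$\rho=1+\frac\sigma P\sum_k(n_k+p_k)\le2,\qquad Q=A+nA(A+1),\qquad \Delta=\frac{\sigma}{P(2Q+1)}.$$
Both $N$ and $1/\Delta$ are polynomial in the size of the input.

### 4.1 Analysis

**Theorem 4.1.** Let $\alpha>0$ and let $\pi$ be a polynomial. Suppose a randomized polynomial-time algorithm has $R_T\le\pi(K,N)\,T^{1-\alpha}$ on all instances with unimodal profiles. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if each profile takes at most three values, the rewards are noiseless, and the profiles are given to the algorithm.

The proof uses three lemmas. A *cycle* starts with a clock play at tally $1$ and ends just before the next such play. It is *regular* if it consists of $B+1$ clock plays followed by a *gap* of $N-1=AB$ item plays. A regular cycle is *full* if each item $k$ is paid $n_k$ times in it, and its first $p_k$ plays have tally $p_k$. Since $\sum_kn_k=AB$, item $k$ is then played exactly $n_k$ times.

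**Lemma 4.1.** A full cycle earns $\rho P$. Any other cycle, of length $\lambda$, earns at most $(\rho-\sigma/P)\lambda$.

*Proof.* Within any $N$ consecutive rounds, the $i$th play of an arm has tally at least $i$. The last $N-1$ rounds of a cycle contain no clock play. So the number $y$ of paid clock plays satisfies
$$y\le\lambda-N+1,\qquad y\le(B+1)\lfloor\lambda/N\rfloor.$$
The clock earns
$$N-B-2+2y=\lambda-(\lambda-N+1-y)-(B+1-y).$$
For $\lambda<2N$, this equals $\lambda$ if the cycle is regular, and is at most $\lambda-1\le(1-4\sigma)\lambda$ otherwise. For $\lambda\ge2N$, it is at most $\lambda/2+2(B+1)\lambda/N\le3\lambda/4$. The items earn at most $2\sigma\lambda$. Hence an irregular cycle earns at most $(1-2\sigma)\lambda$.

In a regular cycle, only the first $n_k$ plays of item $k$ can be paid, and only the first $p_k$ can have tally $p_k$. So the item earns a multiple of $\sigma$ that is at most $\sigma(n_k+p_k)$. Equality for all items means that the cycle is full. ∎

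Number the positions of a gap from $1$ to $AB$, and divide them into $A$ consecutive *zones* of $B$ positions. For a given item, let $x^r_1<x^r_2<\cdots$ be its positions in cycle $r$. Suppose cycles $r-1$ and $r$ are regular. Position $x'$ of the earlier gap precedes position $x$ of the later gap by $P+x-x'$ rounds. Thus the item's $i$th play in cycle $r$ has tally
$$i+\#\{j:\ x^{r-1}_j>x^r_i+B\}. \tag{6}$$

**Lemma 4.2.** If the partition exists, some sequence of length $T$ earns at least $\rho T-4P$.

*Proof.* Split each zone into $q$ consecutive parts of $b$ positions. Reserve the $j$th part of every zone for the $j$th group. Give item $k$ its group's part in $a_k$ consecutive zones. This fills the gap, and we repeat the resulting regular cycle.

For $i\le p_k$ we have $x_{i+b}=x_i+B$, so (6) equals $p_k$. For $i>p_k$, the play lies in the item's last zone, so (6) equals $i$. Every complete cycle after the first is therefore full, and the reward is at least $\rho(T-2P)$. ∎

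For the converse, we must allow schedules that change from one cycle to the next.

**Lemma 4.3.** If some sequence has $Q$ consecutive full cycles, the partition exists.

*Proof.* Number these cycles $1,\dots,Q$. For $r\ge2$ and $i\le p_k$, expression (6) equals $p_k$. This gives
$$x^{r-1}_{i+b}\le x^r_i+B<x^{r-1}_{i+b+1}, \tag{7}$$
where $x^{r-1}_{n_k+1}=\infty$.

Give the $i$th play of an item in a cycle the *rank* $\lceil i/b\rceil\in\{1,\dots,a_k\}$. Call play $i$ of cycle $r$ the *successor* of play $i+b$ of cycle $r-1$. Its rank is one lower. Call a play *exceptional* if it is the last play of its item in its zone. A cycle has at most $nA$ exceptional plays. By (7), if a non-exceptional play of rank at least $2$ lies in zone $z$, its successor lies in zone $z-1$.

*Rank and zone usually have the same parity.* Let $O_r(z)$ and $E_r(z)=B-O_r(z)$ count the plays of odd and even rank in zone $z$ of cycle $r$. Put $E_r(A+1)=0$. Every $a_k$ is even, so taking successors is a bijection from the even-rank plays of one cycle to the odd-rank plays of the next. Hence
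$$|O_r(z)-E_{r-1}(z+1)|\le nA\qquad(r\ge2,\ 1\le z\le A).$$
Let $m_r(z)$ count the plays in zone $z$ of cycle $r$ whose rank differs in parity from $z$. Since $A$ is even, we obtain
$$m_r(A)\le nA,\qquad m_r(z)\le m_{r-1}(z+1)+nA\quad(z<A).$$
Therefore $\sum_zm_r(z)\le nA^3=e$ for every $r\ge A+1$.

*Each item settles.* For $r\ge A+1$, at least $b-e$ of the $b$ plays of item $k$ with top rank $a_k$ lie in even zones. Let $z_k(r)$ be the largest even zone that contains one of them.

Apply (7) with $i=p_k$. It shows that all top-rank plays of item $k$ in cycle $r+1$ lie in zones at least $z_k(r)-1$. Those in even zones therefore lie in zones at least $z_k(r)$. It follows that $z_k(r+1)\ge z_k(r)$. If equality holds, at least $b-e$ top-rank plays of cycle $r+1$ lie in that one zone.

The vector $(z_k(r))_k$ thus changes fewer than $nA$ times. By the choice of $Q$, it has a constant value $(z_k)_k$ on some $A+1$ consecutive cycles. Let $r$ be the last of them.

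*Reading off the partition.* For $0\le j<a_k$, cycle $r-j$ has at least $b-e$ top-rank plays of item $k$ in zone $z_k$. Take successors $j$ times, dropping the at most one exceptional play at each step. We find that cycle $r$ has at least $b-e-A$ plays of item $k$ in zone $z_k-j$.

So the integer interval $(z_k-a_k,z_k]$ lies in $\{1,\dots,A\}$. Since $(q+1)(b-e-A)=B+1$, no zone belongs to more than $q$ of these intervals. Coloring them greedily in order of their left endpoints splits them into $q$ families of disjoint intervals. Each family has total length at most $A$, and the lengths sum to $qA$. This is the required partition. ∎

**Proof of Theorem 4.1.** Suppose first that no partition exists. Take any sequence of length $T$, and append $N-1$ item plays to complete its last cycle. Let $U$ be the number of rounds outside full cycles. At most $U/N$ cycles are not full. By Lemma 4.3,
$$T\le U+QP\,(U/N+1)\le(2Q+1)U+QP.$$
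Each round before the first clock play earns at most $2\sigma\le\rho-\sigma/P$. By Lemma 4.1, the sequence earns at most
$$\rho(T+N-1)-\frac{\sigma U}P\le(\rho-\Delta)T+2N. \tag{8}$$

Choose $T$, polynomial in the size of the input, such that
$$\Delta T>2N\pi(K,N)\,T^{1-\alpha}+4P+2N.$$
Simulate the algorithm for $T$ rounds. Accept if the sequence it plays earns more than the right side of (8).

If no partition exists, we never accept. Suppose a partition exists. The shortfall of the played sequence from the optimum is nonnegative, and its mean is at most $N\pi(K,N)T^{1-\alpha}$ in our units. By Markov's inequality and Lemma 4.2, we accept with probability at least $1/2$. An NP-complete problem thus lies in $\mathrm{RP}$. ∎

Lemma 4.2 and (8) also show that it is NP-hard to approximate the optimal long-run average reward to within an inverse polynomial. The dependence on $1/\epsilon$ in any deterministic planning scheme must therefore be superpolynomial unless $\mathrm P=\mathrm{NP}$.

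## 5 Conclusion

When repetition can both help and hurt an arm, regret of order $\sqrt T$ is statistically attainable, but no polynomial rate is attainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Every fixed accuracy is attainable in polynomial time for profiles of bounded variation, after a number of rounds nearly linear in $KN$.

Our guarantee is additive, and the exponent in the running time is exponential in a polynomial of $V/\epsilon$. The algorithm is therefore not a practical one, and it is open whether the exponent can be made independent of $\epsilon$. We also do not know whether the exceptional window lengths in Theorem 3.2 can be removed, or whether Theorem 4.1 holds with wear-out alone.
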